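# A Short Proof of Asymptotic Normality for the Estimated Peak Location in a Response Surface

Claude

*Autonomous unpublished manuscript*

**Abstract**

Facer and Müller stated a normal limit for the location of an interior, nondegenerate maximum, estimated by kernel smoothing in fixed design regression with $m$ predictors, with boundary effects excluded. We give a short, self-contained proof that needs no uniform convergence of estimated derivatives, no preliminary consistency result and no matrix perturbation theory. For $m\le3$ its only probabilistic ingredients are a pointwise variance bound and Lindeberg's theorem. For $m\ge4$ one truncation and Rosenthal's inequality are added. For $m\le2$ we obtain the theorem under the original assumptions and conventions, with the sign of the asymptotic mean corrected. For $m\ge3$ the original statement is false. There we prove it under a condition on the design and, for $m\ge5$, a condition linking the bandwidth to the error moments. Examples show that neither condition can be omitted.

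**Key Words:** Kernel regression, fixed design, maximal response, asymptotic normality, Sobolev inequality

## 1. Introduction

A response surface is often fitted in order to locate its maximum, and confidence regions for this location require a limit distribution. For kernel estimates with one predictor, this distribution was obtained by Müller (1985, 1989). The extension to several predictors is Theorem 3.1 of Facer and Müller, cited below as FM. Their estimate has since been proposed as the first stage of a two-stage design (Belitser et al., 2012).

The usual proof goes back to Parzen (1962). One establishes consistency, expands the gradient equation by the mean value theorem, and shows that the estimated Hessian converges uniformly near the peak. FM take this route, as do Mokkadem et al. (2008) for density modes and Davenport et al. (2022) for random fields. The work lies in the uniform convergence. Parzen's Fourier bound is short, but needs larger bandwidths than FM allow. FM instead quote a uniform convergence theorem, apply it to the surface and to its second derivatives, and add a perturbation analysis of the inverse Hessian. A second route is weak convergence of a localized process (Eddy, 1980), which requires a tightness argument.

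We show that a *pointwise* moment bound for the estimated Hessian is enough. Averaging Taylor's formula over its base point turns such a bound into a quadratic expansion of the fitted surface that holds on the whole domain. Consistency, the rate and the limit law are then read off from this one expansion. The moment needed has order greater than $m/2$, so that a variance suffices for $m\le3$.

The individual devices are known. Averaging Taylor's formula is the classical proof of Sobolev's inequality (Brenner and Scott, 2008, Chapter 4). Bounding statistical random fields by Sobolev's inequality is standard in the work of Yoshida (2011, 2021), which builds on Ibragimov and Has'minskii (1981). Dyadic shells are familiar from van der Vaart and Wellner (1996, Section 3.2), and the final comparison with a quadratic follows Pollard (1985). Our contribution is to apply the second order inequality to the Taylor remainder at all scales, so that it replaces both the consistency proof and the uniform convergence theorem. We have not found this argument in the literature on peak estimation.

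Section 2 contains the assumptions and three pointwise or deterministic calculations. The theorem is stated in section 3, together with the corrections that the original statement requires. Section 4 gives two counterexamples to the uncorrected statement, and section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

Let $A_1,\dots,A_n$ be a measurable partition of a compact set $\mathcal X\subset\mathbb R^m$ of Lebesgue measure $\lambda(\mathcal X)>0$. We observe
$$y_i=g(x_i)+\epsilon_i,\qquad x_i\in A_i,\quad i=1,\dots,n.$$
For a multiindex $\nu$, the derivative $f=g^{(\nu)}$ is estimated by
$$\hat f(x)=\sum_{i=1}^n w_i(x)y_i,\qquad w_i(x)=\frac1{b^{|\nu|+m}}\int_{A_i}K\Big(\frac{x-s}{b}\Big)ds,$$
with kernel $K$ and bandwidth $b=b(n)\to0$. The function $f$ has a unique maximizer $\theta$ in $\mathcal X$. This point is interior, and the Hessian $A=\nabla^2f(\theta)$ is invertible, hence negative definite. Put
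$$\gamma_n^2=nb^{2|\nu|+m+2},\qquad N=nb^m,\qquad \eta_n=(\gamma_nb)^{-1}=N^{-1/2}b^{-|\nu|-2}.$$
We keep the labels of FM and list only the parts of their assumptions that we use.

**(M1)** The $\epsilon_i$ are iid with mean $0$, variance $\sigma^2$, and $E|\epsilon_1|^r<\infty$ for some $r\ge2$.

**(M2)** $\max_i|n\lambda(A_i)-\lambda(\mathcal X)|\to0$.

**(M3)** $\max_i\operatorname{diam}A_i=O(n^{-1/m})$.

**(M4)** For an integer $k\ge3$, $g$ is $\mathcal C^k$ on a neighborhood of $\mathcal X$, and its derivatives of order $k$ are differentiable at $\theta$.

**(M5)** $n^{1/m}b\to\infty$ and $\gamma_n\to\infty$.

**(M6)** $K$ has compact support $\mathcal T$.

**(M7)** $\int K(z)z^\nu dz=(-1)^{|\nu|}\nu!$, and $\int K(z)z^\tau dz=0$ for all other $\tau$ with $|\tau|<k$.

**(M8)** $K$ has a Lipschitz continuous gradient on $\mathbb R^m$.

**(M9)** $\eta_n^2\log n\to0$ and $nb^{2k+m+2}\to d^2$ for some $d\ge0$.

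Three conventions of FM are made explicit here.

- Their bias vector contains derivatives of $g$ of order $k+1$ at $\theta$, and (M4) provides these.
- Their integrations by parts presuppose that $K$ and $\nabla K$ vanish on the boundary of $\mathcal T$, which gives (M8). Second derivatives of $K$ may jump there, as they do for the kernel in their application.
- They exclude boundary effects. Accordingly, $\hat\theta$ denotes any measurable maximizer of $\hat f$ over $\mathcal X_n=\{x\in\mathcal X:x-b\mathcal T\subset\mathcal X\}$. For large $n$ this set contains a fixed ball around $\theta$. Maximization over all of $\mathcal X$ is treated after Theorem 3.1.

Throughout, $n$ is large and $c,C$ are positive constants that do not depend on $n$. After multiplying $g$ by a cutoff function, we may take it to be a compactly supported $\mathcal C^k$ function on $\mathbb R^m$. The two parts of (M9) together force $k\ge|\nu|+2$. Taylor's formula near $\theta$, and compactness away from $\theta$, give
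$$f(x)-f(\theta)\le-c\|x-\theta\|^2,\qquad x\in\mathcal X.\tag{2.1}$$

Each $w_i$ is a convolution of a rescaled $K$ with an integrable function, and so is $\mathcal C^2$ by (M8). By (M2) and (M8),
$$|w_i^{(\alpha)}(x)|\le CN^{-1}b^{-|\nu|-|\alpha|},\qquad|\alpha|\le2.\tag{2.2}$$
On a set of diameter $O(b)$, all but $O(N)$ of the $w_i$ vanish identically. Indeed, the cells of the remaining ones lie in a ball of radius $O(b)$ and have volume at least $c/n$.

On $\mathcal X_n$ we have $\hat f=\bar f+q_n+\xi$, where the smoothed surface, the quadrature error and the noise are defined for all $x\in\mathbb R^m$ by
$$\bar f(x)=b^{-|\nu|}\int K(z)g(x-bz)\,dz,$$
$$q_n(x)=\frac1{b^{|\nu|+m}}\sum_i\int_{A_i}K\Big(\frac{x-s}b\Big)\{g(x_i)-g(s)\}\,ds,\qquad \xi(x)=\sum_iw_i(x)\epsilon_i .$$
We measure the deviation of a function $F$ from its tangent plane at $\theta$ by the seminorm
$$[F]_n=\sup_{\theta+h\in\mathcal X}\frac{|F(\theta+h)-F(\theta)-h^T\nabla F(\theta)|}{\gamma_n^{-2}+\|h\|^2}.$$
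As in FM, let $\mu=(\mu_1,\dots,\mu_m)^T$ and $\Sigma$ be given by
$$\mu_j=(-1)^{k+1}\sum_{|\rho|=k+1,\ \rho_j\ge1}\frac{g^{(\rho)}(\theta)}{\rho!}\int\partial_jK(z)\,z^\rho dz,\qquad\Sigma=\sigma^2\lambda(\mathcal X)\int\nabla K\,\nabla K^Tdz.$$
The following three lemmas assume (M1)–(M9). The first two are the usual bias and variance calculations.

**Lemma 2.1** $[\bar f-f]_n\to0$ and $\gamma_n\nabla\bar f(\theta)\to d\mu$.

**Lemma 2.2** $\gamma_n\nabla\xi(\theta)\xrightarrow{\mathcal D}\mathcal N_m(0,\Sigma)$.

**Lemma 2.3** (a) If $n^{1-2/m}b^m\to0$, as is always the case for $m\le2$, then $[q_n]_n\to0$ and $\gamma_n\nabla q_n(\theta)\to0$.

(b) If $\nu=0$, then in every dimension $[q_n]_n\to0$ and $\nabla q_n(\theta)=O(n^{-1/m})$.

## 3. Limit Distribution of the Estimated Peak Location

In higher dimensions, a single large error or the quadrature error can move the peak. The next two assumptions deal with these effects.

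**(M10)** $n^{1-1/r}b^{|\nu|+m}\to\infty$.

**(M11)** $[q_n]_n\to0$ and $\gamma_n\nabla q_n(\theta)\to\delta$ for some $\delta\in\mathbb R^m$.

Since
$$\big(n^{1-1/r}b^{|\nu|+m}\big)^{-r}=\eta_n^rN^{1-r/2}b^{2r-m},\tag{3.1}$$
(M10) follows from (M9) whenever $r\ge m/2$, and hence whenever $m\le4$. By Lemma 2.3, (M11) holds with $\delta=0$ for $m\le2$. It also holds with $\delta=0$ in any dimension if $n^{1-2/m}b^m\to0$, or if $\nu=0$ and $\gamma_nn^{-1/m}\to0$.

The following lemma is the central step.

**Lemma 3.1** Under (M1)–(M10), $[\xi]_n\xrightarrow{p}0$.

**Theorem 3.1** Under (M1)–(M11),
$$\gamma_n(\hat\theta-\theta)\xrightarrow{\mathcal D}\mathcal N_m\big(-A^{-1}(d\mu+\delta),\ A^{-1}\Sigma A^{-1}\big).$$
In particular, if $m\le2$, then (M1)–(M9) alone imply
$$\gamma_n(\hat\theta-\theta)\xrightarrow{\mathcal D}\mathcal N_m\big(-dA^{-1}\mu,\ A^{-1}\Sigma A^{-1}\big).\tag{3.2}$$
For $m\ge3$, (3.2) holds under (M1)–(M11) with $\delta=0$.

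The statement in FM differs in two respects. First, its mean is $+dA^{-1}\mu$, because a minus sign is lost between their equations (3.2) and (3.3).

Second, it lists only (M1)–(M9) for every $m$. Section 4 shows that this is not enough for $m\ge3$, so some restriction is unavoidable. Ours follow from conditions that the proof in FM uses without listing them in the theorem:

- That proof discards a bias term $O(n^{-1/m}b^{-|\nu|-1})$ after multiplication by $\gamma_n$. This step requires $n^{1-2/m}b^m\to0$, which implies (M11) with $\delta=0$.
- It invokes a uniform convergence lemma that assumes $r>2$ and $\liminf n^{1-2/r}b^m/\log n>0$. Multiplying $n^{1-2/r}b^m$ by $nb^{2|\nu|+m}\to\infty$ shows that this implies (M10).

Theorem 3.1 also holds for a maximizer over all of $\mathcal X$, provided that boundary bias creates no competing peak, that is,
$$\limsup_n\Big\{\sup_{\mathcal X\setminus\mathcal X_n}E\hat f-E\hat f(\theta)\Big\}<0.$$
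Indeed, Lemmas 2.2 and 3.1 give $\sup_{\mathcal X}|\xi-\xi(\theta)|\le C(\|\nabla\xi(\theta)\|+[\xi]_n)\xrightarrow p0$. Such a maximizer therefore lies in $\mathcal X_n$ with probability tending to one.

Confidence regions are obtained in the usual way. If $\sigma>0$, then $\Sigma$ is invertible, because a nonzero kernel of compact support cannot be constant along a fixed direction.

**Corollary 3.1** Assume (M1)–(M11) and $\sigma>0$, and let $U_n=\gamma_nA(\hat\theta-\theta)+d\mu+\delta$. Then $U_n^T\Sigma^{-1}U_n\xrightarrow{\mathcal D}\chi^2_m$.

## 4. Examples: The Need for the Additional Assumptions

In both examples $\nu=0$, $\mathcal X=[-1,1]^m$ and $g(x)=-\|x\|^2$, so that $\theta=0$, $A=-2I$ and $\mu=0$. The sample size runs through the $m$-th powers, and the $A_i$ are congruent cubes of side $2n^{-1/m}$. The kernel is smooth and even, has support $[-\frac12,\frac12]^m$, and satisfies (M7) and $K(0)>0$. We take $k$ so large that $d=0$. The statement in FM then predicts a centered normal limit.

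### 4.1 An Off-Center Design

Let $m\ge3$, let the errors be standard normal, and let $b=n^{-(m-2)/(m(m+2))}$. Then
$$\gamma_n=n^{1/m},\qquad n^{1/m}b=n^{4/(m(m+2))},\qquad\eta_n^{-2}=n^{8/(m(m+2))},$$
and (M1)–(M10) hold. Place $x_i$ at the center of $A_i$ shifted by $v=\frac12n^{-1/m}e_1$, where $e_1$ is the first unit vector.

On $A_i$ we have $g(x_i)-g(s)=-2s^T(x_i-s)+O(n^{-2/m})$, and $x_i-s$ has average $v$. With $z=-s/b$, the matrix $\nabla K(z)z^T$ varies by $O(n^{-1/m}/b)$ over a cell. Hence
$$\nabla q_n(0)=2\Big(\int\nabla K(z)z^Tdz\Big)v+O(n^{-2/m}/b)=-2v+o(n^{-1/m}).$$
By Lemma 2.3(b), (M11) holds with $\delta=-e_1$. Theorem 3.1 shows that the limit has mean $-e_1/2$, not $0$.

### 4.2 Heavy-Tailed Errors

Let $m\ge5$ and place $x_i$ at the center of $A_i$. Then $q_n$ is even, so (M11) holds with $\delta=0$ by Lemma 2.3(b). Fix $2<a<1+m/4$, and let the errors be symmetric with $P(|\epsilon_i|>t)=t^{-a}$ for $t\ge1$. Let $b=n^{-\beta}$, where $\beta<1/(m+4)$ is so close to this bound that $1-m\beta<1/a$. Then (M1)–(M9) hold with $r=2$.

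Among the design points in $[-\frac12,\frac12]^m$, let $x_I$ carry the largest absolute error. This error is of order $n^{1/a}$, while $w_I(x_I)\ge c/N=cn^{m\beta-1}$. Thus $w_I(x_I)|\epsilon_I|\xrightarrow p\infty$. Given all the $|\epsilon_i|$, the signs are independent and symmetric. With probability at least $1/4$ we therefore have both $\epsilon_I>0$ and $\sum_{i\ne I}w_i(x_I)\epsilon_i\ge0$.

On the other hand, (2.2) shows that $E\hat f$ is uniformly bounded and that $\sup_{\|x\|\le b}|\hat f(x)|=O_p(1)$. Consequently $\liminf P(\|\hat\theta\|>b)\ge1/4$. Since $\gamma_nb\to\infty$, the sequence $\gamma_n\hat\theta$ is not tight.

## 5. Concluding Remarks

The proof never requires the estimated Hessian to be close to the true one at all points simultaneously. It only requires this on average over balls centered at the peak, and such averages are controlled by pointwise moments. The logarithm in (M9) pays for the number of dyadic radii.

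For $m\le3$, Lemma 3.1 uses only that the errors are uncorrelated with mean zero and bounded variances. Independence enters only through the central limit theorem at the single point $\theta$.

## Appendix

The first subsection proves the inequality on which the argument rests. The second contains the proofs of the lemmas and of the theorem.

### A.1 A Maximal Inequality for Taylor Remainders

**Lemma A.1** Let $p\ge1$ and $p>m/2$. Let $Z$ be a random $\mathcal C^2$ function on $\mathbb R^m$ with $E\|\nabla^2Z(x)\|^p\le\kappa^p$ for every $x$. Then $E[Z]_n^p\le C\kappa^p\log n$, where $C$ depends only on $m$, $p$ and $\mathcal X$.

*Proof.* Put $R(h)=Z(\theta+h)-Z(\theta)-h^T\nabla Z(\theta)$. The integral form of Taylor's formula at $0$ and Jensen's inequality give, for each fixed $u$,
$$E|R(u)|^p\le\kappa^p\|u\|^{2p},\qquad E\|\nabla R(u)\|^p\le\kappa^p\|u\|^p.\tag{A.1}$$
Let $B$ be the ball of radius $\ell$ around $0$, and write $\langle\cdot\rangle$ for the average over $u\in B$. For $h,u\in B$, Taylor's formula at $u$ reads
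$$R(h)=R(u)+(h-u)^T\nabla R(u)+\int_0^1t\,(h-u)^T\nabla^2R\big(h+t(u-h)\big)(h-u)\,dt.$$
The map $u\mapsto h+t(u-h)$ sends $B$ into itself and has Jacobian $t^m$. By Jensen's inequality,
$$\big\langle\|\nabla^2R(h+t(u-h))\|\big\rangle\le t^{-m/p}\big\langle\|\nabla^2R\|^p\big\rangle^{1/p}.$$
Since $p>m/2$, the integral $\int_0^1t^{1-m/p}dt$ is finite. Averaging Taylor's formula over $u$ therefore yields
$$\sup_B|R|\le\langle|R|\rangle+2\ell\langle\|\nabla R\|\rangle+C\ell^2\big\langle\|\nabla^2R\|^p\big\rangle^{1/p}.$$
Take $p$-th moments. By Jensen's inequality, Fubini's theorem and (A.1),
$$E\sup_{\|h\|\le\ell}|R(h)|^p\le C\kappa^p\ell^{2p}.\tag{A.2}$$
Now let $\ell_j=2^j/\gamma_n$ for $j=0,\dots,J$, where $\ell_J$ is the first of these radii to exceed $\operatorname{diam}\mathcal X$. As $\gamma_n\le n^{1/2}$, we have $J=O(\log n)$. If $\ell_j$ is the smallest radius with $\|h\|\le\ell_j$, then $\gamma_n^{-2}+\|h\|^2\ge\ell_j^2/4$. Hence
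$$[Z]_n^p\le4^p\sum_{j=0}^J\ell_j^{-2p}\sup_{\|h\|\le\ell_j}|R(h)|^p,$$
and (A.2) completes the proof. □

### A.2 Proofs of the Lemmas and of the Theorem

**Proof of Lemma 2.1.** If $\phi$ is a first or second partial derivative of $g$, the corresponding derivative of $\bar f$ is $b^{-|\nu|}\int K(z)\phi(x-bz)\,dz$.

For a second derivative, expand $\phi$ at $x$ to order $|\nu|\le k-2$. By (M7), the expression equals $\phi^{(\nu)}(x)+o(1)$, uniformly in $x$. Thus $[\bar f-f]_n\le\sup_x\|\nabla^2(\bar f-f)(x)\|\to0$.

For $\phi=\partial_jg$, expand at $\theta$ to order $k$. By (M7) and $\partial_jf(\theta)=0$,
$$\partial_j\bar f(\theta)=b^{k-|\nu|}\Big\{(-1)^k\sum_{|\tau|=k}\frac{\partial_jg^{(\tau)}(\theta)}{\tau!}\int K(z)z^\tau dz+o(1)\Big\}.$$
Let $\rho$ be $\tau$ with its $j$-th entry increased by one. Integration by parts gives $\int\partial_jK\,z^\rho/\rho!=-\int K\,z^\tau/\tau!$, so the braces tend to $\mu_j$. Finally, $\gamma_nb^{k-|\nu|}\to d$ by (M9). □

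**Proof of Lemma 2.2.** We have $\gamma_n\nabla\xi(\theta)=\sum_ia_i\epsilon_i$, where
$$a_i=(n/b^m)^{1/2}\int_{A_i}G(s)\,ds,\qquad G(s)=(\nabla K)\Big(\frac{\theta-s}b\Big).$$
Only $O(N)$ cells meet the support of $G$, and $G$ varies by $O(n^{-1/m}/b)=o(1)$ over each of them. With (M2) this gives
$$\sum_ia_ia_i^T=b^{-m}\sum_in\lambda(A_i)\int_{A_i}GG^Tds+o(1)\to\lambda(\mathcal X)\int\nabla K\,\nabla K^Tdz.$$
Since $\max_i\|a_i\|=O(N^{-1/2})\to0$ and the errors are iid with finite variance, Lindeberg's condition holds. □

**Proof of Lemma 2.3.** (a) On $A_i$ we have $|g(x_i)-g(s)|\le Cn^{-1/m}$. Therefore
$$\gamma_n\sup_x\|\nabla q_n(x)\|\le C\gamma_nn^{-1/m}b^{-|\nu|-1}=C(n^{1-2/m}b^m)^{1/2}\to0.$$
The left side also bounds $[q_n]_n$, because $2\|h\|\le\gamma_n(\gamma_n^{-2}+\|h\|^2)$.

(b) Now $\nabla g(\theta)=0$, so $|g(x_i)-g(s)|\le Cn^{-1/m}(b+\|s-\theta\|)$ on $A_i$. Hence
$$|q_n^{(\alpha)}(\theta+h)|\le Cn^{-1/m}b^{-|\alpha|}(b+\|h\|),\qquad|\alpha|\le2.$$
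In particular, $\nabla q_n(\theta)=O(n^{-1/m})$. Using $|\alpha|=2$ when $\|h\|\le b$, and $|\alpha|\le1$ when $\|h\|>b$, we find $[q_n]_n\le Cn^{-1/m}/b\to0$. □

**Proof of Lemma 3.1.** By (2.2), each entry of $\nabla^2\xi(x)$ has the form
$$\eta_nN^{-1/2}\sum_ic_i\epsilon_i,\tag{A.3}$$
where $|c_i|\le C$ and at most $CN$ of the $c_i$ are nonzero.

*The case $m\le3$.* The variance of (A.3) is at most $C\eta_n^2$. Lemma A.1 with $p=2$ gives $E[\xi]_n^2\le C\eta_n^2\log n$, which tends to $0$ by (M9).

*The case $m\ge4$.* We use the inequality of Rosenthal (1970), in the form obtained by centering: for independent $X_i$ and $p\ge2$,
$$E\Big|\sum X_i\Big|^p\le C_p\Big\{\Big(\sum|EX_i|\Big)^p+\Big(\sum EX_i^2\Big)^{p/2}+\sum E|X_i|^p\Big\}.\tag{A.4}$$
Let $\epsilon_i'=\epsilon_i1\{|\epsilon_i|\le N^{1/2}\}$ and $\epsilon_i''=\epsilon_i-\epsilon_i'$, and split $\xi=\xi'+\xi''$ accordingly.

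We have $|E\epsilon_i'|\le\sigma^2N^{-1/2}$ and $E|\epsilon_i'|^m\le\sigma^2N^{m/2-1}$. So for $X_i=N^{-1/2}c_i\epsilon_i'$ and $p=m$, all three sums in (A.4) are bounded. Lemma A.1 gives $E[\xi']_n^m\le C\eta_n^m\log n\to0$.

For $\xi''$, note that $NP(|\epsilon_1|>N^{1/2})\to0$. Hence, with probability tending to one, $\xi''$ vanishes on the ball $\|x-\theta\|\le b$. Cover $\mathcal X$ by the cubes $Q_j=\theta+b(j+[0,1)^m)$, with $j\in\mathbb Z^m$ and $\|j\|\le C/b$. Let $T_j$ be the sum of $|\epsilon_i''|$ over the $O(N)$ indices for which $w_i$ does not vanish identically on $Q_j$. Points of $Q_j$ outside the ball satisfy $\|x-\theta\|\ge cb(1+\|j\|)$. On the event just described, (2.2) therefore gives
$$[\xi'']_n\le S_n:=C\eta_nN^{-1/2}\max_j\frac{T_j}{(1+\|j\|)^2}.$$
A nonzero $|\epsilon_i''|$ exceeds $N^{1/r}$, so $E|\epsilon_i''|^l\le CN^{l/r-1}$ for $l=1,2,r$. Thus $ET_j^r\le CN$ by (A.4). Bounding the maximum of the $r$-th powers by their sum,
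$$ES_n^r\le C\eta_n^rN^{1-r/2}\sum_{\|j\|\le C/b}(1+\|j\|)^{-2r}\le C\eta_n^rN^{1-r/2}(\log n+b^{2r-m}).$$
This tends to $0$ by (M9), (3.1) and (M10). □

**Proof of Theorem 3.1.** Let $F=\bar f+q_n+\xi$, which equals $\hat f$ on $\mathcal X_n$. By Lemmas 2.1, 2.2 and 3.1 and (M11),
$$\omega_n:=[F-f]_n\xrightarrow p0,\qquad W_n:=\gamma_n\nabla F(\theta)\xrightarrow{\mathcal D}\mathcal N_m(d\mu+\delta,\Sigma).$$
For $x=\theta+t/\gamma_n\in\mathcal X_n$, put $M(t)=\gamma_n^2\{\hat f(x)-\hat f(\theta)\}$. Since $\nabla f(\theta)=0$, the definition of the seminorm gives
$$\big|M(t)-\gamma_n^2\{f(x)-f(\theta)\}-t^TW_n\big|\le\omega_n(1+\|t\|^2).\tag{A.5}$$
The point $\hat t=\gamma_n(\hat\theta-\theta)$ maximizes $M$, and $M(0)=0$. By (2.1) and (A.5),
$$0\le M(\hat t)\le-c\|\hat t\|^2+\|W_n\|\,\|\hat t\|+\omega_n(1+\|\hat t\|^2),$$
so $\hat t=O_p(1)$.

The point $t^*=-A^{-1}W_n$ is also $O_p(1)$, so $\theta+t^*/\gamma_n\in\mathcal X_n$ with probability tending to one. At both $t=\hat t$ and $t=t^*$, (A.5) and Taylor's formula for $f$ give $M(t)=\frac12t^TAt+t^TW_n+o_p(1)$. Subtracting,
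$$0\le M(\hat t)-M(t^*)=\tfrac12(\hat t-t^*)^TA(\hat t-t^*)+o_p(1).$$
As $A$ is negative definite, $\hat t=-A^{-1}W_n+o_p(1)$, and Slutsky's theorem gives the stated limit. For $m\le2$, (M10) and (M11) with $\delta=0$ hold by (3.1) and Lemma 2.3(a). □

Corollary 3.1 follows by the continuous mapping theorem.
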